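\documentclass[twoside,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\load}{\mathrm{load}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Learning Associative Memories with Unknown Sparse Constraints:\\ Exact Recall at a Constant Rate of Random Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An associative memory should 1) learn from a stream of examples, 2) hold exponentially many patterns, and 3) restore a pattern when a constant fraction of its entries is wrong. Existing guarantees of this kind rely on special structure, such as clusters of neurons given in advance, expander graphs, or random linear constraints.

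We show that it is enough for a suitable sparse description of the patterns to \emph{exist}. Consider patterns of length $n$ over a fixed alphabet. Suppose they satisfy an unknown system of constraints, linear or not, in which each constraint involves boundedly many neurons and each neuron boundedly many constraints. Suppose also that this system determines each pattern, except with probability $\delta$, when entries are erased at random at some constant rate. We give one polynomial-time online rule that learns any such dataset from clean examples. Under random errors at a sufficiently small constant rate, its recall algorithm takes expected time $O(n^{1+\varepsilon})$ and fails on at most $6\delta T+O(n\log^2 n)+Tn^{-a}$ of the first $T$ patterns in expectation, where $\varepsilon$ and $a$ are any constants fixed beforehand. In particular, take any recurrent network with bounded fan-in and fan-out and no hidden neurons. If it stores a set of patterns as fixed points and corrects $\Omega(\log n)$ errors in each, then that set can be learned without knowing the network, and recalled from linearly many random errors.
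\end{abstract}

\section{Introduction}
A network of polynomial size can hold exponentially many patterns only if the patterns are redundant. \citet{KSS14} proposed to exploit \emph{local} redundancy. In their model the neurons form overlapping clusters, the sub-patterns of each cluster lie in a subspace, and the clusters cooperate to remove noise. Their goal was to obtain online learning, exponential capacity and a linear number of correctable errors in a single design.

Their analysis takes much of the structure as given. The clusters are supplied to the learner, the constraints are linear, and the recall theorems concern random graphs, which the learning rule is not shown to produce. A dataset, however, does not come with its clusters. This leaves a basic question: \emph{if some sparse network can store a set of patterns robustly, can a noise-tolerant memory for that set be learned from the patterns alone?}

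Finding valid constraints is easy, since one can list all the small constraints that the examples obey. The difficulty is to choose among them. A neuron may lie in polynomially many valid constraints, and the examples need not reveal which ones belong to the sparse system. Meanwhile, the general noise thresholds for sparse codes tend to zero as the degree grows. Even a selection of degree $\log n$ would not give a constant noise rate through those bounds.

We answer the question affirmatively for fixed alphabets, bounded degrees, clean examples and random errors.
\begin{itemize}
\item We give an online rule that keeps one gain for each candidate constraint. It lowers the gains of constraints that reject an example, and raises those that reject a spurious state found near the example.
\item We give a recall algorithm that switches constraints on at random times, with rates equal to their gains. The graph it builds can have logarithmic degree. We prove that it nevertheless tolerates a constant noise rate, whenever the learning rule is unlikely to find a spurious state.
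\item We prove that the memory competes with \emph{every} bounded-degree constraint system (Theorem~\ref{th:main}). On patterns that satisfy the system, its long-run failure rate under errors is at most six times the failure rate of that system under erasures, plus $n^{-a}$. The error rate must lie below a constant that depends on the erasure rate, the degree, the alphabet, and the exponents $a$ and $\varepsilon$ of the abstract.
\item We show that the learning cost of $O(n\log^2 n)$ failures is optimal up to the factor $\log^2 n$.
\end{itemize}
The examples may be chosen adversarially, and outliers are allowed at a cost of $O(\log n)$ failures per violated constraint. No linearity, expansion, girth or randomness of the constraints is needed. In exchange, our noise threshold is small, and a recall step changes a block of up to $O(\log n)$ neurons rather than a single neuron.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} fixes the model. Sections~\ref{sec:learning} and~\ref{sec:recall} describe learning and recall. Section~\ref{sec:capacity} combines them into the main theorem. The proofs are collected in Section~\ref{sec:analysis}.

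\section{Related Work}\label{sec:related}
The network of \citet{Hop82} stores on the order of $n/\log n$ random patterns exactly \citep{MPRV87}. Exponential capacity for patterns in a subspace was obtained by \citet{KSS11}, and \citet{KSS14} added the overlapping clusters from which we start. The latter work supports the sparsity of its learned constraints by experiments.

The closest guarantee covering both learning and recall is due to \citet{MR17}. They assume that the patterns form the null space of a \emph{random} sparse matrix. They recover a matrix with $O(n/\log n)$ rows in polynomial time by dictionary learning, and then correct $n/\mathrm{polylog}(n)$ errors. They allow adversarial errors and constraints of growing size, which we do not. Our constraints, on the other hand, are arbitrary and may be nonlinear, and we correct linearly many random errors. \citet{CF17} obtain exponential capacity and linear error correction with Hopfield dynamics. Their expander connectivity is fixed beforehand, and their network selects its own memory states. \citet{HT18} store the cliques of a graph, a specific family of $2^{\Theta(\sqrt n)}$ patterns.

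Much more is known when the constraints are given. \citet{KP13} proved that bounded-degree linear codes of logarithmic distance have a constant noise threshold, by counting connected sets in which half of the positions are in error. We use their comparison argument. A recent preprint \citep{MW26} shows that minimum-weight decoding of general classical and quantum LDPC codes takes linear expected time at low noise. We claim no novelty for decoding a known sparse system. Our recall theorem concerns fractional gains spread over all possible constraints, which is what our learner can supply.

Learning local constraints from positive examples goes back to the elimination algorithm of \citet{Val84}, whose output may be dense. \citet{FYYZ25} analyze it for uniformly random solutions. They also show that exact learning of bounded-degree formulas can require exponentially many examples. We therefore do not try to identify the hidden system, and judge the learner only by its recall, in the spirit of \citet{KR97}.

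Several other tools are borrowed. The multiplicative updates and their entropy potential come from Winnow \citep{Lit88}, with projections as in \citet{HW01}. Training against self-generated spurious states is the unlearning idea of \citet{HFP83}. Maintaining an optimum while an instance grows step by step resembles iterative compression \citep{RSV04}. Lemma~\ref{lem:count} is a tree-counting bound of the kind used in cluster expansions.

\section{Problem Formulation}\label{sec:problem}
Fix integers $Q,\Delta\ge2$, and let $n\ge3$. Patterns are words in $\mc Q^n$, where $\mc Q=\{0,\dots,Q-1\}$. We call the positions $i\in[n]$ \emph{neurons}, and write $d(\cdot,\cdot)$ for Hamming distance.

A \emph{constraint} $c$ consists of a nonempty \emph{cluster} $E_c\subseteq[n]$ of at most $\Delta$ neurons and a set $R_c\subseteq\mc Q^{E_c}$. A word \emph{satisfies} $c$ if its restriction to $E_c$ lies in $R_c$, and \emph{violates} it otherwise. Let $\mc C$ be the set of all constraints. Each neuron belongs to at most
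\[
M=2^{Q^\Delta}n^{\Delta-1}
\]
of them. A \emph{sparse system} is a set $\Phi\subseteq\mc C$ in which each neuron belongs to at most $\Delta$ constraints.

Given $U\subseteq[n]$ and $G\subseteq\mc C$, link two neurons of $U$ when both lie in the cluster of some $c\in G$. We call the resulting connected components the \emph{components of $U$ under $G$}.

\subsection{Learning Phase}
The state of the memory is a vector of nonnegative \emph{gains} $w=(w_c)_{c\in\mc C}$. Define
\[
\load_i(w)=\sum_{c:\,i\in E_c}w_c,\qquad V_w(z)=\sum_{c\text{ violated by }z}w_c .
\]
We call $w$ \emph{admissible} if $\load_i(w)\le\Delta$ for all $i$. The indicator vector of a sparse system is admissible.

Patterns arrive in rounds. In round $t$ the environment picks $x_t$, possibly as a function of the entire past and of the current gains. The memory first receives a noisy cue $y_t$ and tries to recall $x_t$. It is then shown $x_t$ and updates its gains.

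\subsection{Recall Phase}
A random word $y$ is a \emph{$p$-noisy cue} for $x$ if the error set $S=\{i:y_i\ne x_i\}$ satisfies
\[
\Pr(I\subseteq S)\le p^{|I|}\qquad\text{for all }I\subseteq[n].
\]
This covers the independent $\pm1$ noise of \citet{KSS14}. It also lets an adversary write arbitrary values on a random set of density $p$. We assume that $y_t$ is $p$-noisy conditionally on $x_t$ and the past, and that the algorithms use fresh, independent randomness. A round is a \emph{failure} unless the memory outputs exactly $x_t$.

\subsection{Capacity}
We measure what the memory can hold against what sparse systems can hold. Fix an erasure rate $q\in(0,1)$, and let $B\subseteq[n]$ contain each neuron independently with probability $q$. For a sparse system $\Phi$ and a pattern $x$, define:
\begin{itemize}
\item $v_\Phi(x)$, the number of constraints of $\Phi$ that $x$ violates;
\item $\delta_\Phi(x)$, the probability that some $z\ne x$ agrees with $x$ outside $B$ and satisfies every constraint of $\Phi$ that $x$ satisfies.
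\end{itemize}
When $v_\Phi(x)=0$, the number $\delta_\Phi(x)$ is the probability that $x$ remains ambiguous to an observer who knows $\Phi$, knows the damaged positions, and has unlimited time.

\paragraph{Parameters.} Fix $a\ge1$ and $\varepsilon>0$. Lowering $q$ can only lower $\delta_\Phi$, so without loss of generality $q\le1/(e^2\Delta Q)$. Choose $\rho\in(0,1]$ with $\rho\ln\big(4e^3\Delta^3Q(a+2)/\rho\big)\le\varepsilon/2$, and put
\begin{gather}
A=4\Delta(a+2)\ln n,\qquad r=\lceil\rho\ln n\rceil,\qquad \gamma=4/A,\qquad \kappa=q/(e^2\Delta),\label{eq:par1}\\
\eta=\min\Big\{\frac\kappa2,\ \frac{e^{-(a+2)/\rho}}{(e\Delta)^2}\Big\},\qquad p_0=\Big(\frac{\eta}{8\Delta Q^2}\Big)^3 .\label{eq:par2}
\end{gather}
Then $r\le A$ and $\gamma\le1/2$. The threshold $p_0$ and all constants in $O(\cdot)$ depend only on $Q,\Delta,q,a,\varepsilon$. Running times count real arithmetic operations and random draws at unit cost.

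\section{The Learning Algorithm}\label{sec:learning}
Suppose that $V_w(x)=0$. A word $z\ne x$ is \emph{spurious} for $(x,w)$ if $V_w(z)<1/2$, that is, if the gains object to it too weakly. Algorithm~\ref{alg:probe} looks for a spurious word near $x$. Let $\pi(x,w)$ be the probability that it returns one.

\begin{algorithm}[ht]
\caption{Probe}\label{alg:probe}
\begin{algorithmic}[1]
\REQUIRE A pattern $x$ and admissible gains $w$ with $V_w(x)=0$.
\STATE Put each neuron in a set $B$ independently with probability $q$.
\STATE Declare each constraint $c$ \emph{open} independently with probability $1-e^{-w_c/\Delta}$.
\STATE For each component of $B$ under the open constraints, examine all words that differ from $x$ only inside that component.
\STATE If some examined word is spurious, return one such word.
\end{algorithmic}
\end{algorithm}

For a general pattern $x$, let $w^x$ be the vector obtained from $w$ by setting the gains of all constraints violated by $x$ to zero. Algorithm~\ref{alg:learn} is the learning rule. Its last step only lowers gains, so the gains are admissible at the start of every round.

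\begin{algorithm}[ht]
\caption{Online Learning}\label{alg:learn}
\begin{algorithmic}[1]
\STATE Set $w_c=1/M$ for all $c\in\mc C$.
\FOR{each arriving pattern $x$}
\STATE Halve the gain of every constraint violated by $x$.
\STATE Run the probe on $(x,w^x)$. If it returns $z$, multiply by $1+\gamma$ the gain of every constraint that $x$ satisfies and $z$ violates.
\STATE For $i=1,\dots,n$ in turn: if $\load_i(w)>\Delta$, multiply the gains of all constraints containing $i$ by $\Delta/\load_i(w)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
The gains need not approach any particular sparse system. What we control is how strongly they object to the true patterns, and how often the probe succeeds.

\begin{theorem}\label{th:learn}
Let $w_t$ be the gains at the start of round $t$. Put $V_t=V_{w_t}(x_t)$ and $\pi_t=\pi(x_t,w_t^{x_t})$. For every fixed sparse system $\Phi$ and every $T$,
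\[
\E\sum_{t=1}^T(AV_t+2\pi_t)\ \le\ 2An(1+\Delta\ln M)+\E\sum_{t=1}^T\big(6\,\delta_\Phi(x_t)+2A\,v_\Phi(x_t)\big).
\]
\end{theorem}

\section{Recall Phase}\label{sec:recall}
During recall, each constraint wakes at a random time and stays awake afterwards. When a newly woken constraint is violated, the state is repaired nearby, without breaking any earlier constraint.

A \emph{piece} is a pair $(U,F)$, with $\emptyset\ne U\subseteq[n]$ and $F\subseteq\mc C$, whose incidence graph is connected. This is the bipartite graph on $U\cup F$ that joins $i$ to $c$ when $i\in E_c$. Given waking times $(\tau_c)$, a \emph{patch} is a piece with
\[
|U|\le r,\qquad |F|\le r,\qquad \sum_{c\in F}\tau_c\le A .
\]
The last condition allows only a few late constraints in a patch, which keeps the number of patches small.

\begin{algorithm}[ht]
\caption{Recall}\label{alg:recall}
\begin{algorithmic}[1]
\REQUIRE A cue $y$ and admissible gains $w$.
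\STATE Draw independent exponential times $\tau_c$ with rates $w_c$, where $\tau_c=\infty$ if $w_c=0$. Call $c$ \emph{awake} if $\tau_c\le A$.
\STATE List the patches and set $z=y$.
\FOR{each awake constraint $c$, in increasing order of $\tau_c$}
\IF{$z$ violates $c$}
\STATE Consider the words that satisfy all $c'$ with $\tau_{c'}\le\tau_c$ and differ from $z$ only inside $U$, for some patch $(U,F)$ with $U\cap E_c\ne\emptyset$.
\STATE Replace $z$ by such a word closest to $y$. If there is none, stop without output.
\ENDIF
\ENDFOR
\STATE Output $z$.
\end{algorithmic}
\end{algorithm}

The next theorem is the core of the paper. For \emph{arbitrary} admissible gains, it bounds the failure probability by the two quantities that the learning rule controls.

\begin{theorem}\label{th:recall}
Let $w$ be admissible, let $x$ be any pattern, and let $y$ be a $p$-noisy cue for $x$ with $p\le p_0$. Then Algorithm~\ref{alg:recall} fails to output $x$ with probability at most
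\[
A\,V_w(x)+2\,\pi(x,w^x)+n^{-a}.
\]
\end{theorem}

A neuron can lie in about $\log n$ awake constraints, so a union bound over all connected sets would need $p\le1/\mathrm{polylog}(n)$. We count only the sets that can carry a wrong state. Such a set is assembled from parts as the constraints wake, and each part must escape detection until it is joined to another. Unless the part supports a spurious word, it survives for time $s$ with probability $e^{-\Omega(s)}$. Each joining constraint $c$ therefore contributes $\int w_c e^{-\Omega(s)}ds=O(w_c)$ to the count, rather than $w_c\log n$. The parts that do support spurious words are charged to the probe.

\begin{lemma}\label{lem:time}
A round of Algorithm~\ref{alg:learn} takes expected time $O(n^{\Delta+1})$. For every cue, Algorithm~\ref{alg:recall} takes expected time $O(n^{1+\varepsilon})$, and it wakes $O(n\log n)$ constraints in expectation.
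\end{lemma}

\section{Pattern Retrieval Capacity}\label{sec:capacity}
Apply Theorem~\ref{th:recall} in each round, conditionally on $x_t$ and the past, and sum the bounds with Theorem~\ref{th:learn}. This gives our main result.

\begin{theorem}\label{th:main}
Let $p\le p_0$. For every fixed sparse system $\Phi$, every environment and every $T$, the expected number of failures in the first $T$ rounds is at most
\[
6\,\E\sum_{t=1}^T\delta_\Phi(x_t)\ +\ O(\log n)\,\E\sum_{t=1}^Tv_\Phi(x_t)\ +\ O(n\log^2n)\ +\ Tn^{-a}.
\]
\end{theorem}

The algorithms do not depend on $\Phi$. As an example, suppose that the patterns satisfy $\Phi$ and that each constraint determines any one entry of its cluster from the others. Then $\delta_\Phi$ is at most the probability that peeling stalls on random erasures, which is the process studied by density evolution in \citet{KSS14}. So for bounded cluster sizes and overlaps, a constant noise rate can be tolerated in their model without being told the clusters.

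We now return to the question in the introduction. In a \emph{sparse network}, neuron $i$ is updated by an arbitrary function $f_i$ of its own state and the states of at most $\Delta-1$ other neurons. Each neuron is read by at most $\Delta-1$ others, and there are no neurons besides the $n$ that carry the pattern. The update schedule is arbitrary.

\begin{corollary}\label{cor:net}
Fix $b>0$, take $q\le e^{-(a+1)/b}/(e\Delta)^2$, and let $p\le p_0$. Suppose that $\mc X\subseteq\mc Q^n$ meets one of the following conditions.
\begin{enumerate}
\item[(i)] Some sparse system is satisfied by every $x\in\mc X$, and by no other word at distance less than $b\ln n$ from $x$.
\item[(ii)] Some sparse network has every $x\in\mc X$ as a fixed point, and returns to $x$ from every word at distance less than $b\ln n$.
\end{enumerate}
Then on any sequence of $T$ patterns from $\mc X$ the expected number of failures is at most $O(n\log^2n)+7Tn^{-a}$. If the patterns are drawn independently from any distribution on $\mc X$, the gains from a uniformly random round fail on a fresh pattern with probability at most $O(n\log^2n)/T+7n^{-a}$.
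\end{corollary}

The size of $\mc X$ plays no role, and standard codes show how large it can be. By \citet{Gal63}, for each $k\ge4$ there is $\nu>0$ with the following property. For all large multiples $n$ of $k$, some $0/1$ matrix $H$ with $n$ columns, three ones per column and $k$ per row defines a binary code of distance at least $\nu n$. Over the integers, $Hx$ takes at most $(kQ)^{3n/k}$ values on $\mc Q^n$, so some fibre $\mc X$ has at least $Q^n(kQ)^{-3n/k}$ elements. The difference of two of them, divided by the greatest common divisor of its entries, reduces modulo $2$ to a nonzero codeword. Hence (i) holds with $\Delta=k$ for large $n$. For any $\xi>0$, a large enough $\Delta$ thus admits sets of $Q^{(1-\xi)n}$ patterns.

The learning cost cannot be made sublinear.

\begin{proposition}\label{prop:lower}
Let $Q=2$ and $\Delta=6$, and let each bit of a cue be flipped independently with probability $p\le1/2$. The following holds for infinitely many $n$. For every online memory there are a sparse system whose solutions are at mutual distance $\Omega(n)$, and a sequence of $n/3$ of its solutions, on which the expected number of failures is at least $pn/3$.
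\end{proposition}

\section{Analysis}\label{sec:analysis}
We begin with two facts that are used repeatedly. Write $w^F=\prod_{c\in F}w_c$, and call a piece $(U,F)$ \emph{thin} if $|F|<|U|$. If $U$ is connected under $G$, then $(U,F)$ is a thin piece for some $F\subseteq G$.

\begin{lemma}\label{lem:count}
For admissible $w$,
\[
\sum_{\text{pieces }(U,F)}(e\Delta)^{-|U|-|F|}w^F\le\frac n2,
\qquad\text{and hence}\qquad
\sum_{\text{thin }(U,F)}(e\Delta)^{-2|U|}w^F\le\frac n2 .
\]
\end{lemma}
\emph{Proof.} Let $\beta=1/(e\Delta)$. In the incidence graph on $[n]\cup\mc C$, give each neuron weight $\beta$, each constraint weight $\beta w_c$, and each subtree the product of its vertex weights. Let $g_k(i)$ be the total weight of the subtrees rooted at neuron $i$ with depth at most $2k$. We claim that $g_k(i)\le1/\Delta$. This holds for $k=0$, since $g_0(i)=\beta$.

A tree of depth at most $2k+2$ is specified by a set of constraints at the root, some of the other neurons of each, and a tree of depth at most $2k$ at each of these neurons. By induction,
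\[
g_{k+1}(i)\le\beta\prod_{c:\,i\in E_c}\Big(1+\beta w_c\big(1+\tfrac1\Delta\big)^{\Delta-1}\Big)\le\beta\exp(\beta e\Delta)=\frac1\Delta .
\]
Every piece has a spanning tree, and different pieces have different vertex sets. Summing over roots gives the bound $n/\Delta\le n/2$. \hfill$\square$

\medskip
For a fixed pattern $x$, put $D(z)=\{i:z_i\ne x_i\}$. Let $u[U\gets u']$ be the word equal to $u'$ on $U$ and to $u$ elsewhere.

\begin{lemma}\label{lem:swap}
Let $U$ be a component of $D(z)\cup D(z')$ under $G$. Let $u,u'\in\{x,z,z'\}$ and $c\in G$. On $E_c$, the word $u[U\gets u']$ agrees with $u'$ if $E_c$ meets $U$, and with $u$ otherwise.
\end{lemma}
\emph{Proof.} If $E_c$ meets $U$, it meets no other component, so $x$, $z$ and $z'$ coincide on $E_c\setminus U$. The other case is immediate. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:learn}}
The gains stay positive, so we may define
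\[
\Psi(w)=\sum_{c\notin\Phi}w_c+\sum_{c\in\Phi}(w_c-1-\ln w_c)\ \ge0 .
\]
Since $|\mc C|\le nM$ and $|\Phi|\le\Delta n$, the initial value $\Psi_0$ is at most $n(1+\Delta\ln M)$. We follow $\Psi$ through round $t$.

Halving changes $\Psi$ by exactly $-V_t/2+v_\Phi(x_t)\ln2$.

Suppose that the probe returns $z$. Since $z$ is spurious, the gains that are raised sum to less than $1/2$, so the total gain grows by less than $\gamma/2$. Call $z$ a \emph{false alarm} if it satisfies every constraint of $\Phi$ that $x_t$ satisfies. If $z$ is not a false alarm, then some gain in $\Phi$ is raised, and its logarithm grows by $\ln(1+\gamma)\ge3\gamma/4$. The change in $\Psi$ is therefore at most
\[
-\frac\gamma4+\frac{3\gamma}4\,\mathbf 1[z\text{ is a false alarm}].
\]
Given $x_t$ and the past, the probe returns a word with probability $\pi_t$. That word agrees with $x_t$ outside $B$, so a false alarm occurs with probability at most $\delta_\Phi(x_t)$.

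Finally, consider the rescaling at a neuron of load $L>\Delta$. It lowers the total gain by $L-\Delta$ and affects at most $\Delta$ constraints of $\Phi$. So it changes $\Psi$ by at most $-(L-\Delta)+\Delta\ln(L/\Delta)\le0$.

Summing over the rounds and using $\Psi\ge0$, we obtain
\[
\E\sum_{t=1}^T\Big(\frac{V_t}2+\frac{\gamma\pi_t}4\Big)\le\Psi_0+\E\sum_{t=1}^T\Big(\frac{3\gamma}4\delta_\Phi(x_t)+v_\Phi(x_t)\Big).
\]
Multiplying by $2A$ and using $\gamma A=4$ completes the proof.

\subsection{Proof of Theorem~\ref{th:recall}}
Some constraint violated by $x$ is awake with probability at most $AV_w(x)$. Otherwise the run with gains $w$ coincides with the run with gains $w^x$, when the remaining constraints are given the same times. It therefore suffices to prove the bound $2\pi+n^{-a}$ when $V_w(x)=0$, where $\pi=\pi(x,w)$. We may assume $\pi\le1/2$.

We discard the constraints of zero gain, so $x$ satisfies every constraint below. Almost surely the waking times are distinct.

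Call a set of neurons \emph{weak} if it contains $D(z)$ for some spurious $z$, and \emph{strong} otherwise. This depends only on $x$ and $w$, and supersets of weak sets are weak. A piece is weak or strong according to its set of neurons.

\paragraph{The probe detects weak sets.}
\begin{lemma}\label{lem:probe}
We have $\displaystyle\sum_{\text{weak thin }(U,F)}\kappa^{|U|}w^F\le\frac{\pi}{1-\pi}$.
\end{lemma}
\emph{Proof.} Let $N$ be the number of weak components of $B$ in Algorithm~\ref{alg:probe}, so that $\pi=\Pr(N\ge1)$. The event $\{N\ge1\}$ is increasing in the independent bits that define $B$ and the open constraints. A weak component certifies this event through its neurons and the open constraints that meet it. Different components give disjoint certificates.

The inequality of \citet{BK85} states that, for finitely many independent bits, the probability that several increasing events have disjoint certificates is at most the product of their probabilities. Hence $\Pr(N\ge k)\le\pi^k$, and $\E N\le\pi/(1-\pi)$.

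For a thin piece $(U,F)$, consider the event that $U\subseteq B$, that the open constraints meeting $U$ are exactly those of $F$, and that $B$ contains no other neuron of their clusters. On this event $U$ is a component of $B$. For a fixed $U$, these events are disjoint. By $1-e^{-u}\ge ue^{-u}$, the event has probability at least
\[
q^{|U|}\,\Delta^{-|F|}w^F\exp\Big(-\frac1\Delta\sum_{c:\,E_c\cap U\ne\emptyset}w_c\Big)(1-q)^{\Delta|U|}\ \ge\ \kappa^{|U|}w^F .
\]
Here we used admissibility, and $(1-q)^\Delta\ge1/e$ for $q\le1/(2\Delta)$. The sum in the lemma is thus at most $\E N$. \hfill$\square$

\paragraph{What a failure requires.}
A \emph{suspect} is a triple $(z,z',\theta)$ of two words and a time $\theta\in[0,A]$ such that $U=D(z)\cup D(z')$ is nonempty and
\begin{enumerate}
\item[(S1)] $z$ and $z'$ satisfy every constraint with $\tau_c<\theta$;
\item[(S2)] $U$ is connected under the constraints with $\tau_c\le\theta$;
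\item[(S3)] $|U\cap S|\ge|U|/3$, where $S$ is the error set of the cue.
\end{enumerate}
A suspect is \emph{bad} if $\theta=A$, or if $U$ is not the set of neurons of any patch.

\begin{lemma}\label{lem:det}
If there is no bad suspect, then Algorithm~\ref{alg:recall} outputs $x$.
\end{lemma}
\emph{Proof.} Let $\mc L_j$ be the set of words that satisfy the first $j$ awake constraints. It contains $x$. We show by induction that after $j$ steps the state is a word of $\mc L_j$ closest to $y$. This is clear for $j=0$, and for any step in which the new constraint is already satisfied.

Suppose that $z$ is closest to $y$ in $\mc L_{j-1}$ and violates the $j$-th constraint $c$. Let $z'$ be closest to $y$ in $\mc L_j$. Since $x$ satisfies $c$, the cluster $E_c$ meets $D(z)$. Let $U$ be the component of $D(z)\cup D(z')$, under the first $j$ constraints, that meets $E_c$.

By Lemma~\ref{lem:swap}, $z[U\gets x]\in\mc L_{j-1}$, so this word is no closer to $y$ than $z$ is. Inside $U$, the word $z$ disagrees with $y$ on all of $(D(z)\cap U)\setminus S$, while $x$ disagrees with $y$ exactly on $U\cap S$. Hence
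\[
|(D(z)\cap U)\setminus S|\le|U\cap S| .
\]
The same argument in $\mc L_j$ gives this inequality for $z'$. Adding the two yields $|U\setminus S|\le2|U\cap S|$, which is (S3). Lemma~\ref{lem:swap} gives (S1) for the triple $(x[U\gets z],\,x[U\gets z'],\,\tau_c)$, and (S2) holds by the choice of $U$. This triple is a suspect, so $U$ is the set of neurons of a patch.

By Lemma~\ref{lem:swap} again, $z[U\gets z']\in\mc L_j$ and $z'[U\gets z]\in\mc L_{j-1}$. The distances of these two words from $y$ add up to $d(z,y)+d(z',y)$, and the second distance is at least $d(z,y)$. So $z[U\gets z']$ is closest to $y$ in $\mc L_j$. The algorithm examines this word, which completes the induction.

If the final state $z$ differed from $x$, take a component $U$ of $D(z)$ under all awake constraints. The same comparison with $z[U\gets x]$ shows that $(x[U\gets z],\,x[U\gets z],\,A)$ is a suspect. It is bad, a contradiction. \hfill$\square$

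\medskip
It remains to show that a bad suspect exists with probability at most $2\pi+n^{-a}$.

\paragraph{The history of a suspect.}
Fix a suspect $(z,z',\theta)$. Start with the partition of $U$ into singleton \emph{blocks}. Go through the constraints with $\tau_c\le\theta$ in order of waking, and let each one merge all the blocks that its cluster meets. By (S2) the process ends with the single block $U$. \emph{Record} a constraint if it merges two or more blocks, at least one of which is strong. Let $F$ be the set of recorded constraints.

The following invariant holds throughout:
\begin{quote}
Each block, together with the constraints recorded while it was formed, is either one strong thin piece or a disjoint union of weak thin pieces.
\end{quote}
Here ``disjoint'' refers to both neurons and constraints. The invariant holds for singletons. An unrecorded merge involves only weak blocks and preserves it. For a recorded constraint $c$, take all the strong blocks that it meets. If it also meets a weak block, take in addition one weak piece that it meets. These are at least two thin pieces, and together with $c$ they form one thin piece. If a weak block was involved, the new piece is weak, as are all other pieces of the merged block. Otherwise the new piece is the whole block. This proves the invariant.

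At the end, therefore, $|F|<|U|$. If $U$ is strong, then $(U,F)$ is a thin piece. If $U$ is weak, then $(U,F)$ is a disjoint union of weak thin pieces.

For $\sigma\ge0$, let $\mc B(\sigma)$ be the family of strong components of $U$ under $\{c\in F:\tau_c\le\sigma\}$. This family is determined by $U$, $F$ and the times of the constraints in $F$. For $\sigma\le\theta$ it is exactly the family of strong blocks at time $\sigma$. Indeed, each such component lies within a block, a strong block is connected by its recorded constraints, and a component within a weak block contains a weak piece.

Every recorded merge lowers the number of strong blocks, and the other steps leave it unchanged. Thus
\begin{equation}\label{eq:blocks}
|\mc B(\sigma)|\ \ge\ |\{c\in F:\tau_c>\sigma\}|+\mathbf 1[U\text{ is strong}]\qquad(0\le\sigma\le\theta).
\end{equation}

\paragraph{The probability of a history.}
Now fix $z$, $z'$ and $F$. Fix also one of two rules for a horizon $h$: either $h=\max_{c\in F}\tau_c$, with $h=0$ when $F=\emptyset$, or $h=A$. Put
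\[
J=\int_0^h|\mc B(\sigma)|\,d\sigma .
\]
Let $\mc N(\sigma)$ be the set of constraints violated by $x[C\gets z]$ or $x[C\gets z']$ for some $C\in\mc B(\sigma)$. Let $\ell_c$ be the Lebesgue measure of $\{\sigma\in[0,h):c\in\mc N(\sigma)\}$. All of these depend on the waking times only through $(\tau_c)_{c\in F}$.

For $C\in\mc B(\sigma)$, at least one of $x[C\gets z]$ and $x[C\gets z']$ differs from $x$. Since $C$ is strong, that word violates constraints of total gain at least $1/2$. Each of these constraints meets $C$, and a cluster meets at most $\Delta$ members of $\mc B(\sigma)$. So the total gain of $\mc N(\sigma)$ is at least $|\mc B(\sigma)|/(2\Delta)$. Integrating,
\begin{equation}\label{eq:exposure}
\sum_cw_c\ell_c\ \ge\ \frac{J}{2\Delta}.
\end{equation}

Suppose that $(z,z',\theta)$ is a suspect with recorded set $F$ and $\theta\ge h$, and let $\sigma<h$. Each $C\in\mc B(\sigma)$ is a block, that is, a component of $U$ under all constraints with $\tau_c\le\sigma$. By (S1) and Lemma~\ref{lem:swap}, both $x[C\gets z]$ and $x[C\gets z']$ satisfy all of those constraints. Hence $\tau_c>\sigma$ for every $c\in\mc N(\sigma)$, and consequently
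\begin{equation}\label{eq:late}
\tau_c\ge\ell_c\qquad\text{for every constraint }c .
\end{equation}

Condition on $\tau_c=s_c$ for $c\in F$. The constraints outside $F$ obey \eqref{eq:late} independently, with probabilities $e^{-w_c\ell_c}$. For $c\in F$, the density $w_ce^{-w_cs_c}$ is at most $w_ce^{-w_c\ell_c}$ whenever \eqref{eq:late} holds. By \eqref{eq:exposure}, for every measurable $\Omega\subseteq[0,\infty)^F$,
\begin{equation}\label{eq:history}
\Pr\big(\text{\eqref{eq:late} holds and }(\tau_c)_{c\in F}\in\Omega\big)\ \le\ w^F\int_\Omega e^{-J(s)/(2\Delta)}\,ds .
\end{equation}
The event on the left does not involve $\theta$, so no union bound over $\theta$ is needed.

\paragraph{Summing over histories.}
Write $\Sigma=\sum_{c\in F}\tau_c$. If $U$ is strong, $|U|\le r$ and $\Sigma\le A$, then $(U,F)$ is a patch. So every bad suspect falls under one of four cases:
\begin{enumerate}
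\item $U$ is weak;
\item $U$ is strong and $|U|>r$;
\item $U$ is strong and $\Sigma>A$;
\item $U$ is strong and $\theta=A$.
\end{enumerate}
In the first three cases take $h=\max_{c\in F}\tau_c$. Then \eqref{eq:blocks} gives $J\ge\Sigma$. In the fourth take $h=A$, which gives $J\ge A+\Sigma$.

For Cases 1 and 2, apply \eqref{eq:history} with $\Omega=\{J\ge\Sigma\}$. The resulting bound is $(2\Delta)^{|F|}w^F$. For Cases 3 and 4, apply it with $\Omega=\{J\ge(A+\Sigma)/2\}$. The resulting bound is
\[
e^{-A/(4\Delta)}(4\Delta)^{|F|}w^F=n^{-a-2}(4\Delta)^{|F|}w^F .
\]

For a given $U$ there are at most $Q^{2|U|}$ pairs $(z,z')$. Condition (S3) is independent of the waking times and has probability at most $2^{|U|}p^{|U|/3}$. Also $|F|<|U|$ and $8\Delta Q^2p^{1/3}\le\eta$. Hence a given pair $(U,F)$ occurs in Case 1 or 2 with probability at most $\eta^{|U|}w^F$, and in each of Cases 3 and 4 with probability at most $n^{-a-2}\eta^{|U|}w^F$.

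In Cases 2, 3 and 4 the pair is a thin piece. By \eqref{eq:par1} and \eqref{eq:par2} we have $\eta(e\Delta)^2\le1$ and $(\eta(e\Delta)^2)^r\le n^{-a-2}$. By Lemma~\ref{lem:count}, each of these cases has total probability at most $n^{-a-1}/2$. Together they contribute at most $n^{-a}$.

In Case 1 the pair is a disjoint union of $k\ge1$ weak thin pieces, and $\eta^{|U|}w^F$ is the product of the corresponding terms for those pieces. Since $\eta\le\kappa/2$ and $\pi\le1/2$, Lemma~\ref{lem:probe} gives
\[
\Lambda:=\sum_{\text{weak thin }(U,F)}\eta^{|U|}w^F\le\frac{\pi}{2(1-\pi)}\le\pi .
\]
So Case 1 has total probability at most $\sum_{k\ge1}\Lambda^k/k!\le e^\pi-1\le2\pi$. Together with Lemma~\ref{lem:det}, this proves Theorem~\ref{th:recall}.

\subsection{Proof of Lemma~\ref{lem:time}}
Each component in the probe is the set of neurons of a thin piece whose constraints are open. So the expected number of examined words is at most
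\[
\sum_{\text{thin }(U,F)}(qQ)^{|U|}\Delta^{-|F|}w^F .
\]
Since $qQ\le1/(e^2\Delta)$ and $|F|<|U|$, Lemma~\ref{lem:count} bounds this by $n/2$. Testing one word costs $O(n^\Delta)$. So does the rest of the round, including the preparation of a table of partial sums of the gains.

For recall, run a Poisson process of rate $\sum_cw_c\le\Delta n$ on $[0,A]$. Label each point with a constraint, chosen in proportion to its gain by binary search in the table. The first occurrences of the labels give the awake constraints and their times. The expected number of points is $O(n\log n)$.

Let $m(U)$ be the number of awake constraints that meet $U$. Every patch other than a single neuron arises from a smaller patch by adding one vertex, as one sees by deleting a leaf of a spanning tree rooted at a neuron. So the patches can be listed by successive extension. A patch is used in at most $m(U)$ repairs, and each use tests at most $Q^r$ words against at most $m(U)$ constraints. The total work per patch is therefore at most $Q^r(1+m(U))^2\,\mathrm{polylog}(n)$.

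Given the times of $F$, the number $m(U)$ is at most $r$ plus a sum of independent indicators with total mean at most $\Delta Ar$. Its conditional second moment is thus polylogarithmic in $n$. For $|F|\le r$, Markov's inequality gives
\[
\Pr\Big(\sum_{c\in F}\tau_c\le A\Big)\le e^r\prod_{c\in F}\E\, e^{-r\tau_c/A}\le e^r(A/r)^r\,w^F .
\]
By Lemma~\ref{lem:count}, the sum of $w^F$ over pieces with $|U|,|F|\le r$ is at most $n(e\Delta)^{2r}$. The expected work is therefore at most $n\,(e^3\Delta^2QA/r)^r\,\mathrm{polylog}(n)$. Since $A/r\le4\Delta(a+2)/\rho$, the choice of $\rho$ makes this $O(n^{1+\varepsilon})$.

\subsection{Proof of Corollary~\ref{cor:net}}
The equations $z_i=f_i(z)$ of a sparse network form a sparse system whose solutions are the fixed points. The network never leaves a fixed point, so (ii) implies (i).

Assume (i) for a system $\Phi$, and let $x\in\mc X$. Then $v_\Phi(x)=0$. Suppose that a solution $z\ne x$ has $D(z)\subseteq B$, and let $U$ be a component of $D(z)$ under $\Phi$. By Lemma~\ref{lem:swap}, $x[U\gets z]$ is a solution, so $|U|\ge b\ln n$. Applying Lemma~\ref{lem:count} to the indicator vector of $\Phi$, we get
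\[
\delta_\Phi(x)\le\sum_{\substack{\text{thin }(U,F),\ F\subseteq\Phi\\ |U|\ge b\ln n}}q^{|U|}\le n\,(e^2\Delta^2q)^{b\ln n}\le n^{-a}.
\]
The first claim now follows from Theorem~\ref{th:main}. For independent patterns, $x_t$ is independent of $w_t$, so dividing by $T$ gives the second.

\subsection{Proof of Proposition~\ref{prop:lower}}
Take Gallager's code with $k=6$ and length $m$. Its dimension is at least $m/2$. After relabeling the positions, it therefore has codewords $u^1,\dots,u^{m/2}$ with $u^t_j=\mathbf 1[j=t]$ for $j\le m/2$.

Choose uniformly random bits $\omega_1,\dots,\omega_{m/2}$, and append $m/2$ neurons subject to the constraints $z_{m+j}=\omega_jz_j$. Together with the parity checks, this is a sparse system on $n=3m/2$ neurons whose solutions are at mutual distance $\Omega(n)$.

In round $t$, present the solution that extends $u^t$. The earlier rounds are independent of $\omega_t$, and the cue depends on $\omega_t$ only through position $m+t$. Any memory therefore gets this position wrong with probability at least $p$. Summing over the $n/3$ rounds and fixing the worst $\omega$ proves the claim.

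\section{Conclusions and Final Remarks}
Over a fixed alphabet, local redundancy of bounded degree can be exploited without knowing where it lies or what form it takes. If such redundancy protects the patterns against random erasures, then one online rule learns to recall them from random errors at a small constant rate.

Several questions remain open. The threshold $p_0$ is far below that of a well-designed code, and we do not know how closely a learner can approach the threshold of the hidden system. The learner keeps $O(n^\Delta)$ gains, although a recall wakes only $O(n\log n)$ constraints on average. Our repairs search over blocks, and it would be interesting to replace them by single-neuron updates. Finally, the results do not cover noisy training examples, hidden neurons or unbounded fan-out.

\end{document}
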